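# On the Exact Minimax Risk of Markov Chain Prediction: an Information-Theoretic Analysis without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting the next symbol of an unknown stationary Markov chain from a single trajectory is a basic problem in learning from dependent data. Its minimax excess risk under log-loss has been known only up to constant factors. In this paper we determine the leading constant. For a trajectory of length $n$, the risk is asymptotic to $\frac{\log\log n}{en}$ with two states, and to $\kappa_k\frac{\log n}{n}$ with a fixed number $k\ge3$ of states. Here $\kappa_k=\max_j\gamma_j\binom{k-j}{2}$, where $\gamma_j$ is the value of an extremal problem for hitting times. For reversible chains the constant is $\frac{(k+1)(k-2)}{4e}$. When $k\to\infty$ and $n/k^2\to\infty$, the risk is asymptotic to $\frac{k^2}{2n}\log\frac n{k^2}$, and reversibility divides it by $2e$. We also prove that ordinary add-$c$ smoothing attains the optimal rate for $3\le k\lesssim\sqrt n$, which answers a question of Han, Jana and Wu.

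## 1 Introduction

A learner who sees $n$ independent symbols from an alphabet of fixed size $k$ can predict the next one with excess log-loss $(1+o(1))\frac{k-1}{2n}$, and this is optimal (Braess and Sauer, 2004). Sequential data behave differently. A Markov chain may spend most of the trajectory in one part of its state space and enter an unexplored part just before the prediction is due. The number of relevant observations is then random and can be very small.

Falahatgar et al. (2016) showed that this effect raises the minimax risk to order $\frac{\log\log n}{n}$ for two states. Han et al. (2023) found the order $\frac{k^2}{n}\log\frac n{k^2}$ for $3\le k\lesssim\sqrt n$. Their upper bound is the per-symbol redundancy of universal compression, and it is attained by averaging many predictors. These results leave two questions open. The first is the exact asymptotic risk, and in particular whether prediction is as hard as compression. To our knowledge the leading constant has not been found for any $k$. The second, posed in Remark 1 of Han et al. (2023), is whether the usual add-one rule, or any add-$c$ rule, attains the optimal rate without averaging.

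We answer both questions. For fixed $k\ge3$, the risk turns out to be the cost $\frac d2\log n$ of learning a new group of states with $d$ parameters, multiplied by the probability that this group is first reached at time $n$. For reversible chains that probability is at most about $\frac1{en}$. An irreversible chain can raise it towards $\frac1n$ by using some of its states as a clock, but those states no longer contribute parameters. The minimax constant is the optimum of this trade-off.

## 2 Related Work

**Prediction of Markov Chains.** The closest works are Falahatgar et al. (2016) and Han et al. (2023). The latter also gives the order of the risk for reversible and higher-order chains. Hao et al. (2018) study related prediction and estimation problems, and Han et al. (2024) treat models with infinite memory. Our lower bounds refine two earlier constructions: the single-transition trajectories of Falahatgar et al., and the embedding of a hard chain behind one lazy state by Han et al. (2023). We replace the lazy state by a general clock, and we prove that no other arrangement is harder to first order.

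**Mixtures and Redundancy.** The cost $\frac d2\log n$ of learning $d$ parameters is classical (Clarke and Barron, 1990; Merhav and Feder, 1998). For Markov sources, see Davisson (1983) and Tatwawadi et al. (2018). For independent samples, Wu et al. (2024) put separate priors on the conditional distributions of a model. They express the excess risk as a conditional mutual information and evaluate it as a difference of two redundancies. Our upper bounds also work with an increment of redundancy, here with a random sample size for each conditional distribution. Converting cumulative risk to single-step risk by averaging, and mixing over a finite net, are standard devices (Yang and Barron, 1999). Averaging only over the last steps is familiar from stochastic optimization (Rakhlin et al., 2012).

**Hitting Times.** Aggregating states that communicate quickly goes back to Simon and Ando (1961). Complete monotonicity of stationary hitting times for reversible chains is treated by Keilson (1979). Norris et al. (2017) bound the probability of a first visit at a given time. Aldous and Shepp (1987) show that a sequence of equal-rate stages is the least variable clock. We prove the versions of these facts that we need.

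## 3 Preliminaries

Logarithms are natural unless a base is shown. We write $[k]=\{1,\dots,k\}$, $x_s^t=(x_s,\dots,x_t)$ and $x^t=x_1^t$. The notation $f\sim g$ means $f/g\to1$. The letter $C$ denotes a constant that may change from line to line, and subscripts show what a constant depends on.

### 3.1 Information Theory Basics

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $I$ for mutual information. If the law of $X^{n+1}$ depends on a random parameter $\theta$, then

$$\inf_Q\ \mathbb E\,D\big(P_\theta(\cdot|X^n)\,\|\,Q(\cdot|X^n)\big)=I(\theta;X_{n+1}|X^n).\tag{1}$$

Every prior therefore gives a lower bound on the minimax risk.

### 3.2 Prediction with Mixtures

Consider countably many sequential predictors and a prior on them. Their mixture assigns to a block of symbols the prior average of the probabilities that they assign, and it predicts with the resulting conditional distributions. Suppose that a set of predictors with prior mass $\omega$ all assign probability $p$ to the observed block. Then

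$$\text{cumulative log-loss of the mixture}\ \le\ \log\frac1p+\log\frac1\omega.\tag{2}$$

This holds for every sequence, so the set may be chosen after seeing the data.

## 4 Problem Formulation

### 4.1 Markov Models

Let $(X_t)$ be a stationary Markov chain on $[k]$, with unknown kernel $M$ and marginal law $\pi$. Write $M_x=M(\cdot|x)$. The excess risk of a predictor $Q$ under log-loss, and the minimax risk, are

$$\mathcal R(Q;M,\pi)=\mathbb E\,D\big(M_{X_n}\|Q(\cdot|X^n)\big),\qquad \mathcal R_{k,n}=\inf_Q\sup_{\pi M=\pi}\mathcal R(Q;M,\pi).$$

No mixing condition is imposed. We write $\mathcal R^{\rm rev}_{k,n}$ when the supremum is restricted to reversible chains, which satisfy $\pi_xM(y|x)=\pi_yM(x|y)$. We write $\mathcal R^{(r)}_{k,n}$ for stationary chains of order $r$, where $M$ conditions on the last $r$ symbols. Thus $\mathcal R^{(1)}_{k,n}=\mathcal R_{k,n}$.

The *add-$c$ rule* predicts $y$ with probability $(n_{xy}+c)/(\sum_z n_{xz}+ck)$, where $x=X_n$ and $n_{xy}$ counts the transitions from $x$ to $y$ in $X^n$.

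### 4.2 Discovery Constants

**Definition 1 (Discovery Constants).** Let $G$ be the generator of an irreducible continuous-time chain on $\{0,\dots,j\}$, started from its stationary law. Let $h_{G,a}(t)$ be the density at $t>0$ of the first time at which the chain is in state $a$. For $j\ge1$, define

$$\gamma_j=\sup_G h_{G,0}(1).$$

Rescaling time gives $h_{G,a}(t)=h_{tG,a}(1)/t\le\gamma_j/t$. When $j=0$ the density is zero.

**Proposition 2 (Values of the Constants).** Let $\varphi=(1+\sqrt5)/2$.

- (a) We have $\max_{u>0}\frac uj\,\mathbb P(\mathrm{Poisson}(u)<j)\le\gamma_j\le1$. In particular, $\gamma_j\to1$.
- (b) We have $\gamma_1=1/e$ and $\gamma_2=\varphi^3e^{-\varphi}/2=0.4199\ldots$
- (c) If $G$ is reversible, then $h_{G,a}(t)\le1/(et)$, whatever the number of states.

## 5 Main Results

Table 1 summarizes the results. In each row the order of magnitude was known, and the leading constant is new. Proofs not given in this section are in the Appendix.

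| Chains | Regime | Asymptotic minimax risk |
|---|---|---|
| All | $k=2$ | $\frac1e\cdot\frac{\log\log n}{n}$ |
| All | fixed $k\ge3$ | $\max_j\gamma_j\binom{k-j}2\cdot\frac{\log n}{n}$ |
| Reversible | fixed $k\ge3$ | $\frac{(k+1)(k-2)}{4e}\cdot\frac{\log n}n$ |
| All, of fixed order $r$ | $k\to\infty$, $n/k^{r+1}\to\infty$ | $\frac{k^{r+1}}{2n}\log\frac n{k^{r+1}}$ |
| Reversible | $k\to\infty$, $n/k^2\to\infty$ | $\frac{k^2}{4en}\log\frac n{k^2}$ |

*Table 1: Minimax excess risk under log-loss, up to a factor $1+o(1)$.*

### 5.1 Information-theoretic Characterization

Two reductions underlie the table. The first bounds the risk by the regret over a final block of times.

**Lemma 3 (Averaging over Suffixes).** Consider a stationary chain of order $r$, and let $r-1\le t_0<n$. For predictors $q_t$, $t_0<t\le n$, put

$$\mathrm{Reg}=\mathbb E\sum_{t=t_0+1}^n\log\frac{M(X_{t+1}|X_{t-r+1}^t)}{q_t(X_{t+1}|X^t)}.$$

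Then $Q(\cdot|x^n)=\frac1{n-t_0}\sum_{t=t_0+1}^nq_t(\cdot|x^n_{n-t+1})$ has excess risk at most $\mathrm{Reg}/(n-t_0)$.

**Proof.** Divergence is convex in its second argument, and $X_{n-t+1}^{n+1}$ has the same law as $X^{t+1}$. ∎

Taking the whole trajectory as the block gives the compression bound of Han et al. (2023). We mostly use a block of length about $\varepsilon n$. To first order, the learner then pays only for states that are first reached inside the block. The second reduction shows that this payment is unavoidable.

**Lemma 4 (Late Discovery).** Fix an irreducible generator $G$ on $\{0,\dots,j\}$ with $j\ge1$, and a sequence $T=o(n)$. Let $K$ be a random positive kernel of order $r$ on $s=k-j$ symbols, and let $Z$ be the stationary chain with kernel $K$. Then

$$\mathcal R^{(r)}_{k,n}\ge\frac{h_{G,0}(1)-o(1)}{n}\Big(I(K;Z^{T+1})-\log s\Big),$$

where the $o(1)$ does not depend on $k$ or $K$. If $r=1$ and both $G$ and $K$ are reversible, the bound also holds for $\mathcal R^{\rm rev}_{k,n}$.

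### 5.2 Excess Risk with a Fixed Alphabet

**Theorem 5 (Three or More States).** For every fixed $k\ge3$,

$$\lim_{n\to\infty}\frac{n\,\mathcal R_{k,n}}{\log n}=\kappa_k:=\max_{1\le j\le k-2}\gamma_j\binom{k-j}2,\qquad \lim_{n\to\infty}\frac{n\,\mathcal R^{\rm rev}_{k,n}}{\log n}=\frac{(k+1)(k-2)}{4e}.$$

In the formula for $\kappa_k$, the index $j$ counts the states used as a clock. The factor $\binom{k-j}2$ is half the number of parameters of a chain on the remaining states.

With two states, the group that is discovered late is a single state. Only the order of magnitude of its holding time has to be learned, and this costs $\log\log n$.

**Theorem 6 (Two States).** We have $\mathcal R_{2,n}\sim\dfrac{\log\log n}{en}$.

### 5.3 Excess Risk with a Growing Alphabet

**Theorem 7 (Large Alphabets).** Fix $r\ge1$. If $k\to\infty$ and $n/k^{r+1}\to\infty$, then

$$\mathcal R^{(r)}_{k,n}\sim\frac{k^{r+1}}{2n}\log\frac n{k^{r+1}}.$$

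If $k\to\infty$ and $n/k^2\to\infty$, then

$$\mathcal R^{\rm rev}_{k,n}\sim\frac{k^2}{4en}\log\frac n{k^2}.$$

For general chains on large alphabets, the compression bound is therefore exact to first order. Reversibility saves a factor $2$ because it halves the number of parameters. It saves a further factor $e$ because a reversible chain cannot contain an accurate clock.

### 5.4 Excess Risk of Additive Smoothing

**Theorem 8 (Add-$c$ Rules).** For every $c>0$, $k\ge2$ and $n\ge1$, and for every stationary chain, the add-$c$ rule has excess risk at most

$$C_c\,\frac{k^2}{n}\log\Big(2+\frac n{k^2}\Big).$$

Theorem 1 of Han et al. (2023) states that $\mathcal R_{k,n}\ge\frac{k^2}{Cn}\log\frac n{k^2}$ for $3\le k\le\sqrt n/C$, with a universal $C$. Every add-$c$ rule is thus rate-optimal throughout this range.

## 6 Examples

**Three states.** Let state 1 be left with probability $1/n$ per step. Let states 2 and 3 form an unknown two-state chain, which returns to state 1 with probability $b/n$ per step, where $b$ is a large constant. For $t=o(n)$, the pair is first entered at time $n-t$ with probability about $\frac1{en}$. Its two parameters then contribute a risk of about $1/t$. Summing over $t$ gives $\frac{\log n}{en}$. Theorem 5 shows that no three-state chain is harder to first order.

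**Small alphabets.** For $k\le6$, Proposition 2 shows that $j=1$ attains the maximum defining $\kappa_k$. It suffices to use the value of $\gamma_2$, together with $\gamma_j\le1$ for $j\ge3$.

| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Compression bound $\binom k2$ | $3$ | $6$ | $10$ | $15$ |
| Exact constant, all chains | $1/e$ | $3/e$ | $6/e$ | $10/e$ |
| Exact constant, reversible chains | $1/e$ | $5/(2e)$ | $9/(2e)$ | $7/e$ |

*Table 2: Coefficients of $(\log n)/n$.*

**Larger alphabets.** The pattern $\kappa_k=\binom{k-1}2/e$ does not persist. For every $k\ge18$ we have $\gamma_2\binom{k-2}2>\gamma_1\binom{k-1}2$. A single lazy state is then no longer least favourable.

## 7 Conclusions

We have determined the first-order minimax risk of predicting a stationary Markov chain, for fixed and growing alphabets, with and without reversibility. We have also shown that additive smoothing is rate-optimal without averaging.

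One limitation is that we evaluate $\gamma_j$ in closed form only for $j\le2$. For general chains with fixed $k\ge7$, the constant is therefore given by a finite-dimensional optimization that does not involve $n$. We conjecture, but have not proved, that the lower bound in Proposition 2(a) is always an equality. In addition, the predictors that attain the exact constants mix over large nets. It would be useful to attain the same constants with a simple counting rule.

## Appendix A: Proofs

A stationary chain is a mixture of stationary chains on its closed communicating classes, and the risk is linear in $\pi$. In upper bounds for first-order chains we may therefore assume irreducibility on the support of $\pi$. We use Kac's formula throughout: the mean return time to $x$ is $1/\pi_x$.

Fix $\varepsilon\in(0,1/4]$. For $n\ge12$, put

$$t_0=n-\lceil\varepsilon n\rceil\ge\tfrac23n,\qquad \varepsilon'=\log\tfrac1{1-\varepsilon}.$$

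The *block* is the set of times $t_0<t\le n$. Define

$$\tau_B=\min\{t\ge1:X_t\in B\},\qquad N_x=\#\{t\le t_0:X_t=x\},\qquad J(x,y)=n\pi_xM(y|x).$$

We write $\tau_x=\tau_{\{x\}}$, and we extend $J$ to pairs of sets by summation.

### A.1 Auxiliary Lemmas

**Lemma 9 (Rounding).** Let $p$ be a distribution on $[v]$ and let $u>0$. Put $z_y=\lfloor\sqrt{up_y}\rfloor+1$ and $q_y\propto z_y^2$. Then $D(p\|q)\le4v/u$. If $u\ge v$, the logarithm of the number of vectors $z$ that arise is at most $\frac{v-1}2\log\frac uv+Cv$.

**Proof.** Let $\tilde p_y=z_y^2/u\ge p_y$. Using $\log x\le x-1$ in both terms,

$$D(p\|q)=\sum_yp_y\log\frac{p_y}{\tilde p_y}+\log\sum_y\tilde p_y\le\sum_y\frac{(\tilde p_y-p_y)^2}{\tilde p_y}\le4\sum_y(\sqrt{\tilde p_y}-\sqrt{p_y})^2\le\frac{4v}u.$$

The unit cubes $\prod_y[z_y-1,z_y)$ are disjoint and meet the sphere of radius $\sqrt u$. They lie in the shell between radii $\sqrt u\pm\sqrt v$. The volume of this shell is at most $(2\pi e/v)^{v/2}\cdot v(2\sqrt u)^{v-1}\cdot2\sqrt v$, which gives the count. ∎

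**Lemma 10 (Hitting Times).** Let $\delta>0$.

- (a) If a random time $\sigma\ge\tau_B$ satisfies $\mathbb E(\sigma-\tau_B)\le\delta n$, then $\mathbb P(\tau_B\le t_0<\sigma)\le6\sqrt\delta+2/n$.
- (b) We have $\mathbb P(1\le N_x<\delta n\pi_x)\le6\sqrt\delta+2/n$.
- (c) For a reversible chain, $\mathbb P(t_0<\tau_B\le n)\le\varepsilon'/e+C/n$.

**Proof.** Stationarity gives $\mathbb P(\tau_B=t+1)\le\mathbb P(\tau_B=t)$, so $\mathbb P(\tau_B=t)\le1/t$.

(a) We may assume $\sqrt\delta\le1/6$. The event requires either $\sigma-\tau_B>\sqrt\delta n$ or $t_0-\sqrt\delta n<\tau_B\le t_0$. These have probabilities at most $\sqrt\delta$ and $(\sqrt\delta n+1)\cdot2/n$.

(b) Apply (a) with $B=\{x\}$, taking $\sigma$ to be the time of visit number $\lceil\delta n\pi_x\rceil$ to $x$. Kac's formula gives $\mathbb E(\sigma-\tau_x)\le\delta n$.

(c) The restriction of $M$ to $B^c$ is self-adjoint in $L^2(\pi)$. Hence $\mathbb P(\tau_B>t+1)=\sum_lw_l\rho_l^t$, with $w_l\ge0$, $\sum_lw_l\le1$ and $|\rho_l|\le1$. Since $\lambda e^{-\lambda t}\le1/(et)$, we have $\rho^u-\rho^v\le e^{-1}\log(v/u)$ for positive even integers $u<v$. Choose $u\in\{t_0-2,t_0-1\}$ and $v\in\{n-1,n\}$ even. ∎

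**Lemma 11 (One Row of the Add-$c$ Rule).** At time $t$, let $N$ be the number of earlier visits to $X_t$, and let $\Delta$ be the divergence from $M_{X_t}$ to the add-$c$ prediction. For every integer $m\ge1$,

$$\mathbb E\big[\Delta;\,X_t=x,\ m\le N<2m\big]\le C_c\min\Big\{\pi_x,\frac{2m}t\Big\}\log\Big(1+\frac km\Big).\tag{3}$$

Moreover, $\mathbb P(X_t=x,N=0)\le1/t$. For every real $u>0$,

$$\mathbb E[\Delta;\,X_t=x,\ N\ge u]\le C_c\,k\pi_x/u.\tag{4}$$

**Proof.** Extend the chain to all integer times and condition on $X_t=x$. List the earlier excursions from $x$, starting with the most recent. Let $L_i$ be the length of the $i$th one, and let $\xi_i$ be the state to which its first transition leads.

The conditional probability of a given past path from $x$ to $x$ is the product of its transition probabilities. Hence the pairs $(L_i,\xi_i)$ are i.i.d., with $\mathbb EL_i=1/\pi_x$ and $\xi_i\sim p:=M_x$. With $S_l=L_1+\dots+L_l$, we have $N<l$ exactly when $S_l\ge t$. The add-$c$ rule uses exactly $\xi_1,\dots,\xi_N$. Markov's inequality for $L_1$ gives the claim about $N=0$.

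Let $n_y(l)$ count the symbol $y$ among $\xi_1,\dots,\xi_l$. For $N\ge1$, put $\tilde p_y=(n_y(N)+c)/N$ and $\Sigma=\sum_y\tilde p_y=1+ck/N$. By Jensen's inequality,

$$e^\Delta\le\Sigma\sum_y\frac{p_y^2}{\tilde p_y}=\Sigma\sum_y\frac{(p_y-\tilde p_y)^2}{\tilde p_y}+\Sigma(2-\Sigma).$$

The last term is at most $1$. On the event $m\le N<2m$ we therefore have $\Delta\le W$, where

$$W=\log\Big(1+\Big(1+\frac{ck}m\Big)\frac Um\Big),\qquad U=\sum_y\frac{\max_{l\le2m}(|n_y(l)-lp_y|+c)^2}{n_y(m)+c}.$$

By Doob's $L^4$ inequality, the $y$th numerator has second moment at most $C_c(1+mp_y)^2$. The binomial bound $\mathbb E[(n_y(m)+1)^{-1}(n_y(m)+2)^{-1}]\le(mp_y)^{-2}$ gives $\mathbb E(n_y(m)+c)^{-2}\le C_c(1+mp_y)^{-2}$. Cauchy–Schwarz now yields $\mathbb EU\le C_ck$.

Replace one symbol $\xi_i$ by an independent copy, and call the resulting quantity $U'$. Each count changes by at most one, so $U\le(1+1/c)^3U'$. Since $U'$ is independent of $L_i$, we get $\mathbb E[U|L_i]\le C_ck$. By Jensen's inequality, $\mathbb E[W|L_i]\le C_c\log(1+k/m)$ for every $i$.

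The left side of (3) is at most $\pi_x\mathbb E[W\min\{1,S_{2m}/t\}]$. Bounding the minimum by each of its two terms proves (3). Summing (3) over the powers of two $m\ge1$ with $m>u/2$ proves (4). ∎

For the next lemma, take a sequence of chains indexed by $n$. Pass to a subsequence along which the support is constant, $\pi$ converges, and every $J(x,y)$ converges in $[0,\infty]$. Join $x$ and $y$ when $J(x,y)\to\infty$ or $J(y,x)\to\infty$. Call the connected components $A_0,\dots,A_j$ of the support *clusters*. Define a generator by

$$G_n(a,b)=J(A_a,A_b)/\pi(A_a)\qquad(a\ne b).$$

It is irreducible and has stationary law $(\pi(A_a))_a$. It is reversible if the chain is.

**Lemma 12 (Aggregation).** Let $B$ be a nonempty subset of $A_a$, and let $t_n/n\to u>0$. Let $T_a$ be the hitting time of $a$ for the stationary chain with generator $G_n$. Then

$$\mathbb P(\tau_B\le t_n)-\mathbb P(T_a\le u)\to0.$$

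**Proof.** Fix $\lambda>0$ and put $f_x=\mathbb E[(1+\lambda/n)^{-(\tau_B-1)}\,|\,X_1=x]$. Then $f=1$ on $B$, and

$$\lambda\pi_xf_x=\sum_yJ(x,y)(f_y-f_x)\qquad(x\notin B).\tag{5}$$

The flow $J$ has equal inflow and outflow at every state. Multiplying (5) by $1-f_x$ and summing therefore gives

$$\tfrac12\sum_{x,y}J(x,y)(f_x-f_y)^2=\lambda\sum_x\pi_xf_x(1-f_x)\le\lambda.$$

So every subsequential limit of $f$ takes a constant value $g_b$ on each cluster $A_b$, and $g_a=1$.

Now sum (5) over $x\in A_b$, for $b\ne a$. By the balance of $J$, the flows inside $A_b$ cancel exactly. The right side becomes

$$\sum_{x\in A_b,\ y\notin A_b}\big(J(x,y)f_y-J(y,x)f_x\big),$$

and all the flows that remain are bounded. Let $\mu_b=\lim\pi(A_b)$, and let $\bar J(b,b')=\lim J(A_b,A_{b'})$ for $b\ne b'$. The flow $\bar J$ is also balanced, so in the limit

$$g_a=1,\qquad\lambda\mu_bg_b=\sum_{b'\ne b}\bar J(b,b')(g_{b'}-g_b)\quad(b\ne a).\tag{6}$$

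By first-step analysis for $G_n$, every subsequential limit of $(\mathbb E_be^{-\lambda T_a})_b$ also solves (6).

Let $w$ be the difference of two solutions of (6). Multiplying its equations by $w_b$ and summing gives

$$\lambda\sum_b\mu_bw_b^2+\tfrac12\sum_{b\ne b'}\bar J(b,b')(w_b-w_{b'})^2=0.$$

Hence $\sum_b\mu_bg_b$ is the same for all solutions. It follows that $\mathbb Ee^{-\lambda\tau_B/n}$ and $\mathbb Ee^{-\lambda T_a}$ converge to a common limit, for every $\lambda>0$.

By the continuity theorem for Laplace transforms (Feller, 1971, Section XIII.1), the two distribution functions converge to the same, possibly defective, distribution function at its continuity points. Since $h_{G_n,a}(t)\le1/t$, every $u>0$ is a continuity point. ∎

**Lemma 13 (Information in a Run).** Let $s\ge2$. There is a prior on positive kernels of order $r$ on $[s]$ such that

$$I(K;Z^{T+1})\ge\frac d2\log\frac T{C_rs^{r+1}},\qquad d=s^r(s-1).$$

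For $r=1$, there is a prior on positive reversible kernels for which the same bound holds with $d=s(s+1)/2-1$.

**Proof.** We use the standard argument that bounds information through an estimator. We may assume $T\ge r$. Put $K(y|x)=W(x,y)/\sum_zW(x,z)$ for contexts $x\in[s]^r$. In the general case, fix $W(x,1)=1$. In the reversible case, take $W$ symmetric and fix $W(1,1)=1$. Let the $d$ free entries be independent and uniform on $[1,2]$. Then $sK(y|x)\in[1/2,2]$.

Let $n_{xy}$ count the occurrences of $x$ followed by $y$ in $Z^{T+1}$, and put $n_x=\sum_yn_{xy}$. Orthogonality of martingale increments gives

$$\mathbb E\big(n_{xy}-n_xK(y|x)\big)^2\le T(2/s)^{r+1}.$$

Looking at disjoint blocks of length $r$ shows that $n_x$ stochastically dominates a $\mathrm{Binomial}(\lfloor T/r\rfloor,(2s)^{-r})$ variable. By Chebyshev's inequality, $n_x$ falls below half the mean of that variable with probability at most $C_rs^r/T$. Hence $sn_{xy}/\max\{n_x,1\}$, clipped to $[1/2,2]$, estimates $sK(y|x)$ with mean squared error at most $C_rs^{r+1}/T$.

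In the general and reversible cases respectively,

$$W(x,y)=\frac{K(y|x)}{K(1|x)},\qquad W(x,y)=\frac{K(x|1)K(y|x)}{K(1|1)K(1|x)}.$$

Both are Lipschitz functions of at most four entries of $sK$. So each free entry of $W$ can be estimated with mean squared error at most $C_rs^{r+1}/T$.

The free entries have joint differential entropy $0$. By subadditivity and the Gaussian maximum-entropy bound, their conditional differential entropy given $Z^{T+1}$ is at most $\frac d2\log(C_rs^{r+1}/T)$. Subtracting proves the lemma. ∎

### A.2 Proof of Proposition 2

Let $V$ be the duration of an excursion away from $a$, and let $H$ be the mean holding time at $a$. In stationarity, entries into $a$ occur at rate $1/(\mathbb EV+H)$. An entry at time $t$ is the first visit since time $0$ exactly when the excursion before it lasted longer than $t$. Hence

$$h_{G,a}(t)=\frac{\mathbb P(V>t)}{\mathbb EV+H}.\tag{7}$$

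(a) Markov's inequality gives $\gamma_j\le1$. For the lower bound, take a directed cycle in which the $j$ states other than $a$ are left at rate $u$, and let $H\to0$. Then $\mathbb EV=j/u$ and $\mathbb P(V>1)=\mathbb P(\mathrm{Poisson}(u)<j)$. Taking $u=j-j^{2/3}$ shows that $\gamma_j\to1$.

(b) The stated values are the lower bounds in (a). For $j=1$, $V$ is exponential, so (7) gives $\gamma_1\le\max_uue^{-u}=1/e$.

For $j=2$, let $G'$ be the restriction of $G$ to the two states other than $a$. Its eigenvalues $-\lambda_1,-\lambda_2$ are real and negative, and its diagonal entries lie between them. Each diagonal entry of $e^{tG'}$ is thus a convex combination of $e^{-\lambda_1t}$ and $e^{-\lambda_2t}$. Each off-diagonal entry is a nonnegative multiple of the convolution of these two functions.

The density of $V$ is a nonnegative combination of the entries of $e^{tG'}$. So $V$ is a mixture of variables $\alpha E_1+\beta E_2$, where $\alpha,\beta\ge0$ and $E_1,E_2$ are independent unit exponentials. The sum $E_1+E_2$ is independent of $E_1/(E_1+E_2)$. Therefore $V$ has the law of $\Lambda(E_1+E_2)$ for some independent $\Lambda>0$.

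Put $c_2=\max_uu(1+u)e^{-u}/2=\varphi^3e^{-\varphi}/2$. Then

$$\mathbb P(V>1)=\mathbb E\big[(1+1/\Lambda)e^{-1/\Lambda}\big]\le2c_2\,\mathbb E\Lambda=c_2\,\mathbb EV,$$

and (7) gives $\gamma_2\le c_2$.

(c) The restriction of $G$ to the states other than $a$ is self-adjoint with respect to the stationary law. The hitting time therefore has survival function $\sum_lw_le^{-\lambda_lt}$, with $w_l\ge0$ and $\sum_lw_l\le1$. Differentiate and use $\lambda e^{-\lambda t}\le1/(et)$. ∎

### A.3 Proof of Lemma 4

Let $(Y_t)_{t\in\mathbb Z}$ be the stationary chain of labels with kernel $\mathrm{Id}+G/n$, independent of $K$. Treat the labels $1,\dots,j$ as symbols. Fill each maximal run of the label $0$ with an independent segment of the stationary $K$-chain, on a separate alphabet of size $s$.

Given $K$, the resulting process $X$ is stationary. The law of its next symbol depends only on the current label and on at most $r$ recent symbols of the current run. So $X$ is a Markov chain of order $r$ on $k$ symbols.

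Suppose $r=1$, and let $\mu$ and $\nu$ be the stationary laws of $G$ and $K$. The probability flow between inner symbols $x$ and $y$ is $\mu_0(1+G(0,0)/n)\nu_xK(y|x)$. The flows between an inner symbol $x$ and a label $b$ are $\mu_0\nu_xG(0,b)/n$ and $\mu_bG(b,0)\nu_x/n$. Thus $X$ is reversible whenever $G$ and $K$ are.

For $1\le t\le T$, define the disjoint events

$$E_t=\{Y_1,\dots,Y_{n-t}\ne0,\quad Y_{n-t+1}=\dots=Y_{n+1}=0\}.$$

Let $\mu'$ and $G'$ be the restrictions to $\{1,\dots,j\}$, and put $g=(G(b,0))_{b\ge1}$. Then, uniformly in $t\le T$,

$$n\,\mathbb P(E_t)=\mu'(\mathrm{Id}+G'/n)^{n-t-1}g\,\big(1+G(0,0)/n\big)^t\ \longrightarrow\ \mu'e^{G'}g=h_{G,0}(1).$$

Given a label path in $E_t$, the first $n-t$ symbols are determined, and $(K,X_{n-t+1}^{n+1})$ has the law of $(K,Z^{t+1})$. The labels are functions of the symbols, so (1) and the chain rule give

$$\mathcal R^{(r)}_{k,n}\ge I(K;X_{n+1}|X^n,Y_{n+1})\ge\sum_{t=1}^T\mathbb P(E_t)\,I(K;Z_{t+1}|Z^t).$$

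The information terms sum to $I(K;Z^{T+1})-I(K;Z_1)$, and $I(K;Z_1)\le\log s$. ∎

### A.4 Proof of Theorem 5

Put $d(s)=s(s-1)$ in the general case, and $d(s)=s(s+1)/2-1$ in the reversible case. Both functions satisfy $d(s)+d(s')\le d(s+s'-1)$. Let $\kappa$ denote the claimed limit. In the reversible case, $\kappa=d(k-1)/(2e)$.

**Lower bound.** Apply Lemmas 4 and 13 with $T=\lfloor n/\log n\rfloor$. The lower limit of the normalized risk is at least $h_{G,0}(1)\,d(k-j)/2$. Now take the supremum over $G$ and $j$. In the reversible case take $j=1$, for which every $G$ is reversible.

**Upper bound, step 1: nets.** For each nonempty $A\subseteq[k]$, we construct a finite set $\mathcal N_A$ of positive kernels from $A$ to $[k]$ with

$$\log|\mathcal N_A|\le\tfrac12d(|A|)\log n+C_k\log\log n.\tag{8}$$

Every chain of the class will have an approximation $M^A\in\mathcal N_A$ with

$$n\sum_{x\in A}\pi_xD(M_x\|M^A_x)\le2J(A,A^c)+C_k.\tag{9}$$

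Split a transition from $x\in A$ into two stages. The first selects either "stay in $A$" or a state $y\notin A$. The second selects the next state inside $A$, given a stay. By the chain rule, the divergence splits in the same way.

For the first stage, give weight $1$ to "stay". Give each $y\notin A$ the smallest weight in $\{2^l/n:0\le l\le\lceil\log_2n\rceil\}$ that is at least $M(y|x)$, and normalize. Each weight dominates the true probability. The divergence is therefore at most the logarithm of the total weight, which is at most

$$2M(A^c|x)+k/n.\tag{10}$$

There are at most $(\lceil\log_2n\rceil+1)^{k-|A|}$ choices for each row.

For the second stage in the general case, apply Lemma 9 with $u=n$ to each row.

In the reversible case, the law of $(X_1,X_2)$ conditioned on $A\times A$ is symmetric. (If that event has probability zero, the second stage costs nothing.) View it as a law on the $|A|(|A|+1)/2$ unordered pairs and apply Lemma 9 with $u=n$. Use the conditional kernel of the resulting symmetric law on ordered pairs. The average divergence between the conditional kernels is at most the divergence between the joint laws.

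In both cases the second stage contributes at most $4k^2$ to the left side of (9). This proves (8) and (9).

**Step 2: the predictor.** Draw uniformly a family $\mathcal F$ of disjoint nonempty subsets of $[k]$. There are at most $(k+1)^k$ such families. For each $A\in\mathcal F$, independently draw a uniform element of $\mathcal N_A$ and use it whenever the current state is in $A$. At all other states, use the add-one rule on the whole past. Let $(q_t)$ be the mixture of these predictors over the block. It does not depend on the unknown chain.

For the analysis, fix $\delta\in(0,1/3]$ and any partition of the support of $\pi$. Let $\mathcal F$ consist of those parts that contain a state $x$ with $N_x<\delta n\pi_x$. Apply (2) to this family and to the kernels $M^A$. The choice from $\mathcal N_A$ has no effect unless $A$ is visited, so we pay for it only when $\tau_A\le n$.

The family $\mathcal F$ is determined by $X^{t_0}$. Taking conditional expectations therefore turns each log-likelihood ratio in the block into a divergence. By (4) with $u=\delta n\pi_x$, the add-one predictions contribute at most $Ck^2/\delta$ in total. Hence

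$$\begin{aligned}\mathrm{Reg}\le{}&k\log(k+1)+\frac{Ck^2}\delta+\sum_A\mathbb P(A\in\mathcal F,\ \tau_A\le n)\log|\mathcal N_A|\\&+\mathbb E\sum_{A\in\mathcal F}\ \sum_{t=t_0+1}^n\mathbf 1\{X_t\in A\}\,D(M_{X_t}\|M^A_{X_t}).\end{aligned}\tag{11}$$

Lemma 10(b) also gives

$$\mathbb P(A\in\mathcal F,\ \tau_A\le n)\le\mathbb P(t_0<\tau_A\le n)+\sum_{x\in A}\Big(\mathbb P(\tau_A\le t_0<\tau_x)+6\sqrt\delta+\frac2n\Big).\tag{12}$$

**Step 3: passing to the limit.** Choose a sequence of chains along which $\mathrm{Reg}/\log n$ tends to the upper limit of its worst-case value. Pass to a subsequence as in Lemma 12, and use the clusters $A_0,\dots,A_j$ as the partition.

The flows between clusters are bounded. By (9), so is the last term of (11).

For $x\in A_a$, apply Lemma 12 to $B=A_a$ and to $B=\{x\}$. This gives

$$\mathbb P(\tau_{A_a}\le t_0<\tau_x)=\mathbb P(\tau_{A_a}\le t_0)-\mathbb P(\tau_x\le t_0)\to0.$$

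Combining this with (8), (11), (12) and Lemma 12,

$$\frac{\mathrm{Reg}}{\log n}\le\int_{1-\varepsilon}^1\sum_{a=0}^j\frac{d(|A_a|)}2\,h_{G_n,a}(t)\,dt+C_k\sqrt\delta+o(1).$$

If $j=0$, the integrand vanishes. Otherwise $\sum_ad(|A_a|)\le d(k-j)$. We also have $h_{G_n,a}(t)\le\gamma_j/t$ in the general case, and $h_{G_n,a}(t)\le1/(et)$ in the reversible case. In both cases the integrand is at most $\kappa/t$.

Letting $\delta\to0$ shows that the worst-case regret is at most $(\kappa\varepsilon'+o(1))\log n$. By Lemma 3, the upper limit of the normalized minimax risk is at most $\kappa\varepsilon'/\varepsilon$. Finally, let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 6

**Upper bound.** Use the predictor of Section A.4, and apply (11) with the partition into singletons. If the support has one state, then $\mathcal F$ is empty and $\mathrm{Reg}\le C/\delta$. Otherwise put

$$\alpha=M(2|1),\qquad\beta=M(1|2),\qquad J=n\frac{\alpha\beta}{\alpha+\beta}=n(\alpha+\beta)\pi_1\pi_2.$$

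We first bound the last term of (11). The indicators $\mathbf 1\{X_t=x\}$ have covariance $\pi_1\pi_2(1-\alpha-\beta)^l$ at lag $l$. Hence $\mathrm{Var}(N_x)\le2t_0\pi_1\pi_2/(\alpha+\beta)$. Since $\delta n\le t_0/2$, Chebyshev's inequality gives

$$\mathbb P(\{x\}\in\mathcal F)\le\min\{1,12/J\}.$$

Exits from the two states alternate. Given $X^{t_0}$, the expected number of exits from $x$ during the block is therefore at most $1+n\min\{\alpha,\beta\}\le1+2J$. By (10), the last term of (11) is at most

$$2+4(1+2J)\min\{1,12/J\}\le C.$$

Next, $\log|\mathcal N_{\{x\}}|\le\log\log n+C$. For $t\ge3$,

$$\mathbb P(\tau_1=t)+\mathbb P(\tau_2=t)=\pi_2\beta(1-\beta)^{t-2}+\pi_1\alpha(1-\alpha)^{t-2}\le\frac1{e(t-2)}.$$

Thus (11) and (12) give $\mathrm{Reg}\le(\varepsilon'/e+12\sqrt\delta+o(1))\log\log n$, uniformly over chains. Apply Lemma 3, and then let $\delta\to0$ and $\varepsilon\to0$.

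**Lower bound.** Take $\alpha=1/n$ and $\beta=2^{-l}$, where $l$ is uniform on $\{1,\dots,L\}$ and $L=\lfloor\frac12\log_2n\rfloor$. Then $\pi_1\ge1-n^{-1/2}$.

For $1\le t<n$, consider the trajectory of $n-t$ ones followed by $t$ twos. Its probability is

$$\pi_1\Big(1-\frac1n\Big)^{n-t-1}\frac1n(1-\beta)^{t-1}\ge\frac{1-n^{-1/2}}{en}(1-\beta)^{t-1}.$$

Let $q_t$ be the probability that a given predictor assigns to state 1 after this trajectory.

Let $\Gamma$ be the minimum of $n$ and a geometric variable on $\{1,2,\dots\}$ with parameter $\beta$. By the chain rule,

$$\sum_{t<n}(1-\beta)^{t-1}D\big(\mathrm{Ber}(\beta)\|\mathrm{Ber}(q_t)\big)$$

is the divergence from the law of $\Gamma$ to the law on $[n]$ with hazard rates $q_t$. Its average over $l$ is at least $I(l;\Gamma)$.

Given $\beta$, we have $\mathbb E[\beta\Gamma]\le1$ and $\mathbb P(\beta\Gamma\le u)\le u$ for $0<u<1$. So the integer $l-\lfloor\log_2\Gamma\rfloor$ has bounded mean absolute value, and hence bounded entropy. Therefore $I(l;\Gamma)\ge\log L-C$, and

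$$\mathcal R_{2,n}\ge\frac{1-n^{-1/2}}{en}(\log L-C)\sim\frac{\log\log n}{en}.\qquad∎$$

### A.6 Proof of Theorem 7

**Lower bounds.** Put $\Lambda=\log(n/k^{r+1})$ and $T=\lfloor n/\Lambda\rfloor$. For fixed $j$ and $G$, Lemmas 4 and 13 give

$$\mathcal R^{(r)}_{k,n}\ge(h_{G,0}(1)-o(1))\frac{k^{r+1}\Lambda}{2n}.$$

By Proposition 2(a), $h_{G,0}(1)$ can be arbitrarily close to $1$. For reversible chains, take $j=1$ and the reversible prior of Lemma 13. Then $d\sim k^2/2$, and $h_{G,0}(1)$ can be arbitrarily close to $1/e$.

**Upper bound for general chains.** Apply Lemma 9 to the law of $X^{r+1}$, with $v=k^{r+1}$ and $u=n$. Mix uniformly over the conditional kernels of all the rounded laws. Over the times $r\le t\le n$, (2) and the chain rule bound the regret by $\frac v2\Lambda+Cv$. Now apply Lemma 3 with $t_0=r-1$.

**Upper bound for reversible chains.** We return to $t_0=n-\lceil\varepsilon n\rceil$ and fix $\eta>0$. Draw a uniform subset $F\subseteq[k]$. For each unordered pair $B=\{x,y\}$, allowing $x=y$, independently draw a positive integer $z_B$ with probability proportional to $z_B^{-1-\eta}$. At a state $x\in F$, predict $y$ with probability proportional to $z_{\{x,y\}}^2$. At other states use the add-one rule. Take the mixture of these predictors over the block.

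Write $J_B=J(x,y)=J(y,x)$. We compare the mixture with the choice

$$F=\{x:N_x<\delta n\pi_x\},\qquad z_B=\lfloor\sqrt{J_B}\rfloor+1.$$

Call $B$ *charged* if it contains a state of $F$ that is visited during the block. Only charged pairs affect the predictions.

Lemma 9 with $u=n\pi_x$ bounds the cumulative divergence at states of $F$ by $4k^2$. Inequality (4) bounds it at the other states by $Ck^2/\delta$. As in (11),

$$\mathrm{Reg}\le C_{\eta,\delta}\,k^2+(1+\eta)\sum_B\mathbb P(B\text{ is charged})\log z_B.$$

Pairs with $J_B=0$ contribute nothing to the sum. Any other charged pair falls into one of three cases.

1. We have $t_0<\tau_B\le n$. This is covered by Lemma 10(c).
2. Some $x\in B$ has $1\le N_x<\delta n\pi_x$. This is covered by Lemma 10(b).
3. One endpoint $y$ has been visited by time $t_0$, and the other endpoint $x$ has not. By Kac's formula for the chain of consecutive pairs, the mean return time to $(x,y)$ is $n/J_B$. The mean time to reach $x$ from $y$ is therefore at most $n/J_B$. So Lemma 10(a) applies with $1/J_B$ in place of $\delta$.

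Together these give

$$\mathbb P(B\text{ is charged})\le\varepsilon'/e+12\sqrt\delta+12J_B^{-1/2}+C/n.$$

We have $J_B^{-1/2}\log z_B\le1$. Put $v=k(k+1)/2$. Since $\sum_BJ_B\le n$, concavity gives

$$\sum_B\log z_B\le v\log\big(1+\sqrt{n/v}\big)\sim\frac{k^2}4\log\frac n{k^2}.$$

Consequently, uniformly over reversible chains,

$$\mathrm{Reg}\le(1+\eta)\big(\varepsilon'/e+12\sqrt\delta+o(1)\big)\frac{k^2}4\log\frac n{k^2}.$$

Apply Lemma 3, and let $\delta$, $\eta$ and then $\varepsilon$ tend to zero. ∎

### A.7 Proof of Theorem 8

Fix a state $x$ and apply Lemma 11 with $t=n$. When $N=0$ the prediction is uniform, so this event contributes at most $(\log k)/n$. For the rest, sum (3) over $m=1,2,4,\dots$ in three ranges.

- The terms with $m\le k$ total at most $C_c\sum_m\frac mn\log\frac{2k}m\le C_ck/n$.
- Each term with $k<m\le n\pi_x$ is at most $C_ck/n$. There are at most $1+\log_2(1+n\pi_x/k)$ such terms.
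- The terms with $m>n\pi_x$ total at most $C_c\sum_mk\pi_x/m\le C_ck/n$.

The state $x$ therefore contributes at most $C_c\frac kn\big(1+\log(1+n\pi_x/k)\big)$. Summing over $x$ and using concavity of the logarithm gives $C_c\frac{k^2}n\big(1+\log(1+n/k^2)\big)$, which proves the theorem. ∎

## References

- D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.
- D. Braess and T. Sauer. Bernstein polynomials and learning theory. *Journal of Approximation Theory*, 2004.
- B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*, 1990.
- L. Davisson. Minimax noiseless universal coding for Markov sources. *IEEE Transactions on Information Theory*, 1983.
- M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh. Learning Markov distributions: does estimation trump compression? *ISIT*, 2016.
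- W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II. Wiley, 1971.
- Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. *IEEE Transactions on Information Theory*, 2023. arXiv:2106.13947.
- Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*, 2024.
- Y. Hao, A. Orlitsky and V. Pichapati. On learning Markov chains. *NeurIPS*, 2018.
- J. Keilson. *Markov Chain Models: Rarity and Exponentiality*. Springer, 1979.
- N. Merhav and M. Feder. Universal prediction. *IEEE Transactions on Information Theory*, 1998.
- J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing*, 2017.
- A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.
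- H. Simon and A. Ando. Aggregation of variables in dynamic systems. *Econometrica*, 1961.
- K. Tatwawadi, J. Jiao and T. Weissman. Minimax redundancy for Markov chains with large state space. *ISIT*, 2018.
- X. Wu, M. Gong, J. H. Manton, U. Aickelin and J. Zhu. On causality in domain adaptation and semi-supervised learning: an information-theoretic analysis for parametric models. *Journal of Machine Learning Research*, 2024.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.
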